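# How Fast Can an Online Kernel Recursion Find the Mode? The Exponents 1/3 and 1/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode of a density can be estimated online by moving the current estimate along a kernel gradient, possibly with a regularization term. We determine how accurate such a recursion can be when the kernel, step size and regularization coefficient may change arbitrarily with time. The densities are infinitely smooth with a nondegenerate peak, so stored samples would give every almost sure rate $t^{-\rho}$ with $\rho<1/2$. For unimodal densities, the best exponent of a recursion is exactly $1/3$, in every dimension. For densities on the line with a unique global maximizer, it is exactly $1/5$. In particular, a recursion that stores only its estimate can find the global mode at a polynomial rate. A recursion that beats either exponent, even just on densities with a single stationary point, is inconsistent on an explicit density of the corresponding class.

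## I. Introduction

Mean, median and mode are the usual summaries of the location of a distribution. The first two can be tracked at their usual rates by recursions that store nothing but the current estimate. We show that the mode is different, and we compute the loss.

We begin with earlier work. Parzen [2] estimates the mode by maximizing a kernel density estimate. For smooth densities and kernels of high order, estimators of this type have almost sure rates arbitrarily close to $t^{-1/2}$ [3]. They keep the sample or a whole density estimate. The histogram methods of [4] likewise keep an array of counts.

A second group of methods keeps a single point. Tsybakov [5] runs stochastic gradient ascent with a shrinking bandwidth and obtains the minimax rate $t^{-(\beta-1)/(2\beta+p)}$ for smoothness $\beta$ in dimension $p$. Its consistency requires strong assumptions on the density, a feature that [3] attributes to stochastic approximation itself. Kamanchi, Diddigi, Prabuchandran and Bhatnagar [1] fix the bandwidth and add a regularizer:
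$$m_{t+1}=m_t+a_t\big(\nabla K_\epsilon(m_t-X_{t+1})-\lambda m_t\big).$$
They study almost sure convergence by the ODE method and leave the rate open.

It is known that particular recursions can stall at degenerate equilibria [6], and that annealing noise gives convergence in probability to a global optimum [7]. It is also known that no fixed estimating equation identifies the mode [8], [9]. None of these results limits what a time-varying kernel can do.

The closest works are [1] and [5]. We go beyond them in three ways.

- We prove lower bounds for all recursions of their form, with arbitrary measurable kernels.
- We show that moving the centre of the regularizer gives the optimal exponent $1/3$ for unimodal densities.
- We show that oscillating kernels give the optimal exponent $1/5$ for the global mode on the line.

The last construction uses the Lie bracket device of extremum seeking control [10]; see [11] for a stochastic version with guarantees on invariant measures. The lower bounds use an $L^2$ argument in the style of Nash [12]. Like [8] and [9], they exploit the linearity of the mean update in the density.

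## II. Background and Preliminaries

### A. Kernel Recursions

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^p$.

**Definition 1.** A *kernel recursion* is
$$m_{t+1}=(1-\lambda_t)m_t+\psi_t(X_{t+1}-m_t),\tag{1}$$
where $m_0$, the numbers $\lambda_t\in[0,1]$ and the Borel maps $\psi_t:\mathbb R^p\to\mathbb R^p$ do not depend on $f$ or on the data.

**Definition 2.** Let $\mathcal G_p$ be the set of Schwartz densities with a unique maximizer $m^*$, at which the Hessian is negative definite. The *unimodal* class $\mathcal U_p\subset\mathcal G_p$ is defined by $\langle\nabla f(x),x-m^*\rangle\le0$ for all $x$. The class $\mathcal R_p\subset\mathcal U_p$ requires strict inequality for $x\ne m^*$.

**Definition 3.** A recursion *attains* $\rho>0$ on a class if, for every $f$ in the class, almost surely $|m_t-m^*|\le t^{-\rho}$ for all large $t$. The *exponent* $\rho^*$ of the class is the supremum of the values attained by kernel recursions.

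Time is divided into *blocks* $[n,2n)$, where $n$ is a power of two. Asymptotic notation refers to $n\to\infty$, and estimates are asserted for large $n$. Positive constants $c,C$ may change from line to line.

### B. Three Tools

**Martingale bounds.** Suppose a martingale $M$ starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$. Freedman's inequality [13] gives
$$\mathbb P(|M|\ge x)\le2\exp\big(-x^2/(2v+2bx)\big).$$
We also use a consequence of Azuma's inequality and Borel–Cantelli. If martingale differences in block $n$ are $O(b_n)$, then almost surely, in all late blocks,
$$\text{every sum of } j \text{ consecutive differences has norm at most } b_n\sqrt j\log n.\tag{2}$$

**Two-constants theorem** [14]. Let $0<\zeta_0<1<R$. If a polynomial $Q$ satisfies $|Q|\le A$ on $[0,\zeta_0]$ and $|Q|\le B$ on $|\zeta|=R$, then $|Q(1)|\le A^{1-\omega}B^\omega$. Here $\omega=\omega(\zeta_0,R)$ is the harmonic measure of the circle, seen from $1$ in the slit disc. It tends to zero as $R\to\infty$.

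The third tool is a quantitative form of the ODE method.

**Lemma 1.** Let $x_{j+1}=x_j+V_j(x_j)/N+e_j$, where the $V_j$ are $\Lambda$-Lipschitz and $|V_j(x_j)|\le N\eta$. Suppose every sum of at most $N$ consecutive $e_j$ has norm at most $\eta$. Then there is a piecewise linear path $w$ with $w(0)=x_0$ such that
$$|w(j/N)-x_j|\le2\eta,\qquad |\dot w-V_j(w)|\le(4\Lambda+1)\eta\ \text{ on }\big(\tfrac jN,\tfrac{j+1}N\big).$$

*Proof.* Divide the $e_j$ into groups of $N$, padding with zeros, and let $\bar e_j$ be the group average. Interpolate $w_{j+1}=w_j+V_j(x_j)/N+\bar e_j$ linearly. Then $|w_j-x_j|\le2\eta$ and $N|\bar e_j|\le\eta$. On the $j$th segment $|w-x_j|\le4\eta$, which gives the second bound. ∎

## III. Motivation and Algorithms

We first explain the two exponents heuristically. To keep the noise below $r$, one unit of ODE time must use about $r^{-2}$ samples. Crossing a flat shoulder of the density requires a push. The same push acts at the mode, so its size is at most $r$, and the crossing takes $1/r$ units. The total cost is $r^{-3}$ samples.

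To leave a secondary peak, the estimate must go downhill there while still going uphill at $m^*$. On the line we use the fields
$$V_{\pm,v}(x)=\gamma_v(x)f'(x)+\tau(\pm1-x/H),\qquad \gamma_v(x)=f(x)-f(x+v)+1/H,\tag{3}$$
with $H$ large and $\tau$ small. At $m^*$, every $\gamma_v$ is positive. Elsewhere, $v\approx m^*-x$ makes it negative.

The field (3) is quadratic in $f$, so no single update has it as its mean. It arises from loops of size $r$, each of which advances ODE time by $r^2$ and uses $r^{-2}$ samples. Thus $1/r$ units cost $r^{-5}$ samples.

Fix a real, even Schwartz kernel $K$ whose Fourier transform equals one near the origin, and a small $\delta>0$. In block $n$ put
$$H=\lceil n^\delta\rceil,\qquad K_H(x)=H^pK(Hx),\qquad F=K_H*f.$$
By Fourier inversion, $F-f$ and each of its derivatives are uniformly smaller than any power of $1/n$. We call such quantities *negligible*. Also fix centres $\theta_n$ with $|\theta_n|\le\log n$, such that every tail of the sequence is dense in $\mathbb R^p$.

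**Algorithm 1 (unimodal densities).** In block $n$, set $k=\lfloor n^{1/3}\rfloor$ and $\tau=H^{p+3}/k$, and update
$$m_{t+1}=m_t+k^{-2}\big(\nabla K_H(m_t-X_{t+1})-\tau(m_t-\theta_n)\big).$$

**Algorithm 2 (global mode, $p=1$).** In block $n$, set $k=\lfloor n^{1/5}/H^2\rfloor$ and $\tau=H^5/k$. Let Leg$(\chi)$ denote $k^2$ updates $m\leftarrow m+k^{-3}\chi(m-X)$, each with a new sample. A *cycle* with parameters $(\pm,v)$ has three steps.

1. For $s=0,\frac1k,\dots,5H-\frac1k$, run the *loop* Leg$(\chi)$, Leg$(\tilde\chi)$, Leg$(-\chi)$, Leg$(-\tilde\chi)$, where
$$\chi=K_H'(\cdot+s),\qquad\tilde\chi=K_H(\cdot-s)-K_H(\cdot-s+v).$$
2. Run Leg$(K_H'/H)$.
3. Update $m\leftarrow m+(\tau/k)(\pm1-m/H)$.

A *stage* is $k^2$ identical cycles. A *round* has one stage for each $v=\pm3H,\pm(3H-\frac1H),\dots,0$, in this order. A *sweep* is $H^3$ rounds. Run one sweep with sign $+$ and one with sign $-$, then leave $m$ unchanged until the block ends.

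The two sweeps use $O(H^6k^5)=o(n)$ samples. Both algorithms stay idle in finitely many initial blocks, so that they are well defined and of the form (1).

## IV. Convergence Analysis

### A. Rates of the Algorithms

**Proposition 1.** If $(p+4)\delta<1/3-\rho$, Algorithm 1 attains $\rho$ on $\mathcal U_p$.

*Proof.* Summing the step lengths gives $|m_t|=O(n^{1/3}H^{p+1})$. The noise in one step is $O(H^{p+1}k^{-2})$. By (2), Lemma 1 applies in all late blocks with $N=k^2$, $\eta=H^{p+2}/k=o(\tau)$ and $V(x)=\nabla f(x)-\tau(x-\theta_n)$. Where $d=|w-m^*|$ is positive,
$$\dot d\le\langle\nabla f(w),w-m^*\rangle/d-\tau d+\tau|\theta_n-m^*|+O(\eta).$$
The first term is nonpositive. For some $\kappa,d_0>0$, it is at most $-\kappa d$ when $d\le d_0$.

A block lasts at least $k$ units of ODE time, and $\tau k=H^{p+3}$. Hence a late block with $|\theta_n-m^*|\le d_0/4$ ends with error below $d_0$. From then on $\dot d\le-\kappa d+H\tau$. The next block ends with error $O(H\tau)$, and this bound holds throughout all later blocks. Finally, $H\tau=o(n^{-\rho})$. ∎

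**Remark 1.** With $\tau=0$, $k=\lfloor\sqrt n/H\rfloor$ and small $\delta$, the same algorithm attains any $\rho<1/2$ on $\mathcal R_p$. Indeed, $d$ then grows by at most $O(H^2\eta)$ per block, which is summable. On a bounded set, $\dot d\le-\kappa d+O(\eta)$.

For Algorithm 2, assume $11\delta<1/5-\rho$ and put $\eta=H^4/k=o(\tau)$. Then $k/H^9\to\infty$.

**Lemma 2.** Let $f\in\mathcal G_1$. Almost surely, in every late block, all iterates of Algorithm 2 are within $O(\eta)$ of a path $w$ with $\dot w=V_{\pm,v}(w)+O(\eta)$. Each stage lasts $k$ units of ODE time.

*Proof.* The mean fields of $\chi$ and $\tilde\chi$ are $A=F'(\cdot+s)$ and $B=G(\cdot-s)$, where $G=F-F(\cdot+v)$. They and their derivatives are bounded uniformly in $n$. By Taylor's formula, following the flows of $A,B,-A,-B$ for time $1/k$ each moves a point by $k^{-2}(AB'-BA')+O(k^{-3})$.

The noise in one step is $O(H^2k^{-3})$. By (2) and Gronwall's inequality, a loop stays within $O(k^{-2}H^2\log n)$ of these flows. Its displacement is therefore
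$$k^{-2}(AB'-BA')+(\text{sum of its noise terms})+O(k^{-3}H^2\log n).$$
Noise sums within a cycle are $o(1/k)$. So during steps 1 and 2, the iterate stays within $O(H/k)$ of the cycle's starting point $x$. Moreover,
$$(AB'-BA')(x)=-\partial_s\big[F'(x+s)G(x-s)\big].$$
The integral over $s\in[0,5H]$ is $F'(x)G(x)-F'(x+5H)G(x-5H)$. The last product is negligible for every $x$, since $f$ is Schwartz and $|v|\le3H$.

Comparing the sum over $s$ with this integral, and adding steps 2 and 3, we find that the starting points of successive cycles satisfy
$$x_{j+1}=x_j+V_{\pm,v}(x_j)/k+(\text{noise sum})+O(k^{-2}H^3\log n).$$
By (2), the last two terms add up to at most $\eta$ over any $k$ or fewer consecutive cycles.

In particular, $x_{j+1}=(1-\frac{\tau}{kH})x_j+O(1/k)$. Since $|m_n|=O(n)$ trivially, every late block ends with $|m|=O(H/\tau)$, and this bound persists through the next block. Thus $V_{\pm,v}(x_j)=O(1)$, and Lemma 1 applies with $N=k$. ∎

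**Proposition 2.** Algorithm 2 attains $\rho$ on $\mathcal G_1$.

*Proof.* For $|w|\ge2H$, the value $f'(w)$ is negligible and $\frac{d}{dt}|w|\le-\tau|w|/(3H)$. So $w$ enters $[-2H,2H]$ during the first stage and stays there.

Consider the sweep with sign $+$. We use the following rule. If $V_{+,v}\ge\tau/2$ on $[a,b]\subset[-2H,m^*]$ and a stage starts with $w\ge a$, then it ends with $w\ge b$. This holds because $\dot w\ge\tau/4$ on a neighbourhood of $[a,b]$ and $k\tau=H^5$.

*Counting obstacles.* Put $\alpha=\tau/(8\|f\|_\infty+8)$. An *obstacle* is a component of $\{x\in[-2H,m^*]:|f'(x)|>\alpha\}$ on which $|f'|$ somewhere exceeds $2\alpha$. It is an open interval with $|f'|=\alpha$ at both ends. At every point of $[-2H,m^*]$ outside the obstacles, $V_{+,v}\ge\tau/2$ for all $v$. No such point is crossed leftwards during the sweep.

Cut $[-2H,m^*]$ into $O(H^2)$ cells of length at most $1/H$. On each cell, a Taylor polynomial $P$ of a fixed degree $q>1/\delta$ satisfies $|f'-P|<\alpha/2$. An obstacle inside the cell contains a sign change of $P^2-(3\alpha/2)^2$. So at most $2q+2$ obstacles meet a cell, and there are $O(H^2)$ in all.

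*Each round passes an obstacle.* Let $(a,b)$ be the first obstacle not yet passed. The first stage of the round gives $w\ge a$. If $f'>0$ on $(a,b)$, the last stage has $\gamma_0=1/H$ and gives $w\ge b$.

If $f'<0$ on $(a,b)$, then $b\le m^*-c$, because $f'>0$ just to the left of $m^*$. Hence $f\le f(m^*)-c$ on $[a,b]$. It follows that $\gamma_v(x)<0$, and so $V_{+,v}(x)\ge\tau/2$, whenever $x\in[a,b]$ and $|x+v-m^*|\le1/H$.

Let $u_v$ be the point of $[a,b]$ nearest to $m^*-v$, so that $u_{3H}=a$ and $u_0=b$. The interval $[u_{v+1/H},u_v]$ either reduces to $a$ or $b$, or lies within $1/H$ of $m^*-v$. The rule applies in both cases. By induction, stage $v$ ends with $w\ge u_v$, and the round ends with $w\ge b$.

There are $H^3$ rounds, so the first sweep ends with $w\ge m^*$. By reflection, the second ends with $w\le m^*$.

*The mode is retained.* Let $d\in\{H^2\tau,H^3\tau\}$. At $m^*+d$ we have $\gamma_v\ge1/H-Cd^2\ge1/(2H)$ and $f'\le-cd$. So every field (3) is at most $-\tau$ there. Similarly, every field is at least $\tau$ at $m^*-d$.

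With $d=H^2\tau$, this shows that each late block ends with $|w-m^*|\le H^2\tau$. The next block therefore starts within its own distance $H^3\tau$ of $m^*$, and its path stays within that distance. Finally, $H^3\tau=O(n^{10\delta-1/5})=o(n^{-\rho})$. ∎

### B. Constraints on a Fast Recursion

From now on, fix any recursion (1) that attains some $\rho<1/2$ on $\mathcal R_p$. In block $n$, put $r=n^{-\rho}$.

Let $f_0$ be the density proportional to $\exp(-\sqrt{1+|x|^2})$. It satisfies $f_0(x+y)\le e^{|y|}f_0(x)$. Let $\mathcal E$ be the Fréchet space of smooth functions with finite seminorms $\sup|\partial^\alpha\phi|/f_0$, and put
$$\mathcal A=\Big\{f\in\mathcal E:\int f=1,\ \nabla f(0)=0\Big\}.$$
A *test density* is an $f\in\mathcal A\cap\mathcal R_p$ with $\inf f/f_0>0$.

All elements of $\mathcal A$ near $f_0$ are test densities. Indeed, the radial derivative of $f_0$ is at most $-\min(|x|,1)f_0/\sqrt2$, while $|\nabla(f-f_0)|$ is at most a small multiple of $\min(|x|,1)f_0$. We write $\mathbb P_{f,\theta}$ for sampling from $f(\cdot-\theta)$.

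The *truncated recursion* replaces $\psi_t$ by zero on $N_t=\{|\psi_t|>2t^{-\rho}\}$. We say that $(f,\theta)$ is *held* in block $n$ if the following is true for every $i\in[n,2n]$. From some starting point at time $i$, the truncated recursion stays within $r$ of $\theta$ throughout $[i,2n]$ with $\mathbb P_{f,\theta}$-probability at least $3/4$.

**Lemma 3.**

1. If $f$ is a test density, every pair $(f,\theta)$ is held in all late blocks.
2. There are $n_0$ and a nonempty open set $U\subset\mathcal A\times\mathbb R^p$ of such pairs, all of which are held in every block $n\ge n_0$.
3. Let the samples have a positive density $g\in\mathcal E$, and let $D'\subset D$ be balls. Suppose that for large $n$ the truncated recursion, started anywhere in $D'$ at time $n$, stays in $D$ forever with probability at least $1/2$. Then the original recursion eventually stays in $D$ with positive probability.

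*Proof.* Under $f_0$, eventually $X_{t+1}-m_t\notin N_t$. The conditional Borel–Cantelli lemma gives $\sum_t\int_{N_t}f_0(m_t+u)\,du<\infty$ almost surely. Since $m_t\to0$,
$$\sum_t\int_{N_t}f_0<\infty.\tag{4}$$
Let $\Omega_n(\theta)$ be the event that $|m_t-\theta|\le t^{-\rho}$ and $X_{t+1}-m_t\notin N_t$ for all $t\ge n$. By (4), $\mathbb P_{f,\theta}(\Omega_n(\theta))\to1$ for every test density. The Markov property gives statement 1.

Among the pairs with $f$ near $f_0$, the set where $\mathbb P_{f,\theta}(\Omega_n(\theta))\ge3/4$ is closed. To see this, keep finitely many times, enlarge the radii by $\varepsilon$, and use continuity of the sample law in total variation. Then let $\varepsilon\downarrow0$ and the number of times grow. Baire's theorem gives statement 2.

For statement 3, the event $m_n\in D'$ has positive probability under a translate of $f_0$ when $n$ is large. The same holds under $g$, because the laws of $n$ samples are equivalent. By (4), the conditional probability of a later truncation while $m_t\in D$ tends to zero. ∎

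Henceforth $\psi_t$ denotes the truncated kernel, so $|\psi_t|\le2r$. Holding a pair with $|\theta|=1$ forces $\lambda_t\le Cr$. For a time interval $I=[i,j)$ inside the block, define
$$b_t(\phi)=\int\psi_t\phi,\qquad\sigma_t^2=\int|\psi_t-b_t(f_0)|^2f_0,\qquad L_I=\sum_{t\in I}(\sigma_t+\lambda_t).$$
Then $\sigma_t\le2r$. If $\int\phi=0$ and $|\phi|\le Cf_0$, then $|b_t(\phi)|\le C\sigma_t$.

Under $\mathbb P_{f,\theta}$, for any density $f\in\mathcal E$, Taylor's formula therefore gives the following for $y_t=m_t-\theta$ with $|y_t|\le1$:
$$y_{t+1}=y_t+\ell_ty_t+\beta_t+\xi_t+O(\sigma_t|y_t|^2),\tag{5}$$
$$\beta_t=b_t(f)-\lambda_t\theta,\qquad\ell_t=\int\psi_t\nabla f^{\top}-\lambda_t\,\mathrm{Id}.$$
The martingale difference $\xi_t$ is bounded by $4r$ and has conditional variance at most $C\sigma_t^2$. Also $|\ell_t|\le C(\sigma_t+\lambda_t)$. The constants are uniform on bounded subsets of $\mathcal E$.

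The next lemma says that all the noise must be absorbed by contraction.

**Lemma 4.** For each test density $f$, and uniformly in $I$,
$$\frac c{r^2}\sum_I\sigma_t^2+\sum_I\int\langle\psi_t,\nabla f\rangle\le2p\log n+C\sum_I(r\sigma_t+\lambda_t).$$

*Proof.* Take a starting point at time $i$ that witnesses that $(f,0)$ is held, and add a uniform perturbation from $[0,n^{-2}]^p$. Couple the relative samples $X_{t+1}-m_t$ of the perturbed and unperturbed chains maximally. While these agree, the chains stay $O(n^{-2})$ apart, so each step fails with probability $O(n^{-2})$. Thus the perturbed chain stays in $\{|x|\le2r\}$ with probability at least $1/2$.

Let $q_t$ be its density, killed on leaving that ball. Then $\|q_i\|_2^2\le n^{2p}$, and $\|q_j\|_2^2\ge1$ by Cauchy–Schwarz.

Fix $t$ and write $q=q_t$, $\nu=1-\lambda_t$, $x_u=(y-\psi_t(u))/\nu$ and $W(u)=f(x_u+u)$. Then
$$q_{t+1}(y)\le\nu^{-p}\int q(x_u)W(u)\,du.$$
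Every $q(x_u)$ vanishes unless $|y|\le4r$. For such $y$ we have $W\ge cf_0$. Expanding $f(x_u+u)$ in $x_u$ about $(y-b_t(f_0))/\nu$ gives
$$Z:=\int W=1-\int\langle\psi_t,\nabla f\rangle+O(r\sigma_t).$$
Now use the identity
$$\Big(\int q(x_u)W\Big)^2=Z\int q(x_u)^2W-\frac12\iint\big(q(x_u)-q(x_{u'})\big)^2W(u)W(u').$$
The integral over $y$ of $\int q(x_u)^2W$ equals $\nu^p\|q\|_2^2$.

For the last term, let $0<|h|\le5r$. After $\lceil4r/|h|\rceil$ translations by $h$, the support of $q$ is disjoint from its original position, up to a null set. The triangle inequality gives $\|q-q(\cdot+h)\|_2\ge c|h|\,\|q\|_2/r$. Apply this with $h=(\psi_t(u)-\psi_t(u'))/\nu$ and integrate against $f_0(u)f_0(u')$. We obtain
$$\|q_{t+1}\|_2^2\le\nu^{-p}\Big(1-\int\langle\psi_t,\nabla f\rangle+Cr\sigma_t-c\sigma_t^2/r^2\Big)\|q_t\|_2^2.$$
Take logarithms and sum over $I$. ∎

Taking $f=f_0$ gives
$$\sum_I\sigma_t^2\le Cr^2(L_I+\log n).\tag{6}$$

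**Lemma 5.** Uniformly in $I$, and in $\phi$ ranging over a bounded subset of $\mathcal E$ with $\nabla\phi(0)=0$,
$$\Big|\sum_Ib_t(\phi)\Big|+\sum_I\lambda_t\le Cr(L_I+\log n).$$

*Proof.* Let $(f,\theta)\in U$, and stop the chain when $|y_t|>r$. By Chebyshev's inequality and (6), there is an outcome on which it does not stop during $I$ and $|\sum_I\xi_t|\le Cr\sqrt{L_I+\log n}$. Summing (5) on this outcome gives the deterministic bound
$$\Big|\sum_I\big(b_t(f)-\lambda_t\theta\big)\Big|\le Cr(L_I+\log n),$$
uniformly on bounded subsets of $U$.

The sum is linear in $(f,\theta)$. Fix $(f_1,\theta_1)\in U$. If $\phi$ is as in the statement and $|\theta|\le1$, then $\big(f_1+\varepsilon(\phi-f_1\int\phi),\,\theta_1+\varepsilon\theta\big)\in U$ for one fixed $\varepsilon>0$. By linearity the bound extends to $(\phi,\theta)$. Take $\theta=0$, and then $\phi=0$. ∎

If $L_I\ge1$, Lemma 5 gives $\sum_I\sigma_t\ge L_I/2$. By Cauchy–Schwarz,
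$$L_I^2\le4|I|\sum_I\sigma_t^2.\tag{7}$$
We call $I$ *short* if $L_I\le2$. Any $I$ can be cut into at most $1+L_I$ short intervals.

### C. Shoulders

**Proposition 3.** Suppose $\rho>1/3$. Let the samples have a positive density $g\in\mathcal E$ that is constant on a closed ball $D$. Then with positive probability $m_t\in D$ for all large $t$.

*Proof.* We may assume that $D$ has diameter at most one. Stop the truncated chain when it leaves $D$.

Suppose a short interval starts with $m_i=x\in D$. The functions $g(x+\cdot)$, for $x\in D$, are bounded in $\mathcal E$ and have zero gradient at the origin. By (5) and Lemma 5, within the interval,
$$|m_t-x|\le Cr\log n+\Big|\sum_{i\le u<t}\xi_u\Big|+C\sum_{i\le u<t}(\sigma_u+\lambda_u)|m_u-x|.$$
Gronwall's inequality, Doob's inequality and (6) bound the expected maximal displacement in this interval by $Cr\log n$.

By (6) and (7), a whole block has $L\le C(nr^2+\log n)$. The expected maximal displacement from block $N$ onwards is thus at most
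$$C\sum_{n=N,2N,4N,\dots}\big(n^{1-3\rho}+n^{-\rho}\big)\log^2n,$$
which tends to zero as $N\to\infty$. Apply Markov's inequality and Lemma 3(3), with $D'$ the concentric ball of half the radius. ∎

### D. Valleys

Now let $p=1$ and $1/5<\rho<1/4$. Fix $0<\delta<\rho-1/5$, and put
$$M=n^{\rho-2\delta},\qquad s=n^{\delta-\rho}.$$
The function $\phi_1=f_0'/f_0''(0)$ is odd and has $\phi_1'(0)=1$. Define the effective step size $a_t=b_t(\phi_1)=O(\sigma_t)$, and let $S_I=\sum_Ia_t$. Applying Lemma 5 to $\phi-\phi'(0)\phi_1$ gives, uniformly on bounded subsets of $\mathcal E$,
$$\sum_Ib_t(\phi)=\phi'(0)S_I+O\big(r(L_I+\log n)\big).\tag{8}$$

Cut the block into *windows*. A window $I$ ends as soon as $S_I\ge1$, or $L_I\ge M$, or the block ends.

**Lemma 6.** Uniformly over intervals $I$ contained in a window,
$$|S_I|=o(\log n),\qquad\sum_I\sigma_t^2\le Cr^2\log n.$$
At most $Cn^{1-4\rho+4\delta}\log n$ windows have $L_I\ge M$.

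*Proof.* We have $rL_I=o(1)$. So Lemmas 4 and 5 and (8) give $f''(0)S_I\le2\log n+o(1)$ for every test density $f$. The test densities $\frac12f_0(x)+\frac q2f_0(qx)$, with $q\ge1$, have arbitrarily large negative $f''(0)$. Hence $S_I\ge-o(\log n)$.

Initial segments of a window have $S\le2$. Taking differences gives $|S_I|=o(\log n)$. Lemma 4 with $f=f_0$ now gives the variance bound. By (7), a window with $L_I\ge M$ has length at least $cM^2/(r^2\log n)$, which gives the count. ∎

Let $I=[i,j)$ lie in a window. For any $(f,\theta)\in\mathcal A\times\mathbb R$, with $f$ possibly signed, define $\ell_t$ and $\beta_t$ as in (5), and put
$$J_t=\prod_{t\le u<j}(1+\ell_u),\qquad Q_I(f,\theta)=\sum_IJ_{t+1}\beta_t.$$
Thus $Q_I$ is the displacement of the linearized, noise-free recursion started at $\theta$. It must be small when $\theta$ is the mode. We show that it is then small at every stationary point.

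**Lemma 7.** Uniformly in $I$ and on bounded subsets of $\mathcal A\times\mathbb R$, we have $|Q_I|\le rn^{o(1)}$.

*Proof.* Fix $(f_1,\theta_1)\in U$. Let $Q(\zeta)$ be the value of $Q_I$ at $(1-\zeta)(f_1,\theta_1)+\zeta(f,\theta)$. It is a polynomial in $\zeta$.

Fix $R>1$ and let $\zeta$ be complex with $|\zeta|\le R$. By (8) and Lemmas 5 and 6, the sums of $\ell_u$ over subintervals of $I$ are $o(\log n)$. Also $\sum_I|\ell_u|^2\le CrM=o(1)$. Hence $|J_t|\le n^{o(1)}$. Since $\beta_t=O(r)$, it follows that $|Q(\zeta)|\le n$.

For $\zeta$ in a fixed interval $[0,\zeta_0]$, the pair lies in $U$. On the event that the chain stays within $r$ of its target, (5) gives
$$y_j=J_iy_i+Q(\zeta)+\sum_IJ_{t+1}\xi_t+O(n^{o(1)}r^2M).$$
Chebyshev's inequality and Lemma 6, used as in Lemma 5, yield $|Q(\zeta)|\le rn^{o(1)}$.

The two-constants theorem now gives $|Q(1)|\le rn^{o(1)}(n/r)^\omega$. Taking $R$ large makes $\omega$ arbitrarily small. ∎

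**Proposition 4.** Let the samples have a positive density $g\in\mathcal E$ that equals $\kappa_1+\kappa_2e^{-1/(1-x^2)}$ on $(-1,1)$, where $\kappa_1,\kappa_2>0$. Then with positive probability $|m_t|\le1$ for all large $t$.

*Proof.* Let $z_n$ be the point just below $1$ with $g'(z_n)=-s$. Then $1-z_n\asymp1/\log n$. On the *barrier* $z_n\le|x|\le z_{2n}$, differentiation gives
$$s/2\le|g'(x)|\le s,\qquad|g''(x)|\le Cs\log^2n.$$
Since $g'$ changes by a fixed fraction of $s$ across it, $z_{2n}-z_n\ge c/\log^2n$.

*Step 1: displacement from the barrier.* We claim that, outside an event of probability $Cn^2\exp(-cn^{\delta/2})$,
$$|m_j-m_i-g'(m_i)S_{[i,j)}|\le s/4\tag{9}$$
whenever $I=[i,j)$ lies in a window and $m_i$ lies in the barrier.

Condition on $m_i=x$, and put $y_t=m_t-x$. Write $g(x+\cdot)=f+g'(x)\phi_1$. Then $f$ lies in a bounded subset of $\mathcal A$, and $f''(0)=g''(x)$. Let $\ell_t$ and $J_t$ be those of the pair $(f,x)$.

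On any subinterval of a short interval, (8) gives $\sum\ell_t=O(s\log^2n)$, while $\sum\ell_t^2=O(r)$. So $\log J_t$ oscillates by $O(s\log^2n)$ on each of the $O(M)$ short pieces of $I$. Since $sM=n^{-\delta}$, we get $J_t=1+o(1)$.

In $\sum_IJ_{t+1}a_t$, replace $J_{t+1}$ by its value at the right end of its piece. This costs $O(sM\log^2n)$. Summing by parts over the pieces, and using $J_j=1$ and Lemma 6, we find
$$\sum_IJ_{t+1}a_t=S_I+O(sM\log^3n)=S_I+o(1).$$

As long as $|y_t|\le s\log n$ for $i\le t<j$, expansion (5) for $g(x+\cdot)$ gives
$$y_j=g'(x)\sum_IJ_{t+1}a_t+Q_I(f,x)+\sum_IJ_{t+1}\xi_t+O(Ms^2\log^2n).$$
The remainder includes the terms $g'(x)b_t(\phi_1')y_t$, and it is $o(s)$. By Lemma 7, $Q_I(f,x)=o(s)$.

Stop the martingale when $|y_t|>s\log n$. By Freedman's inequality and Lemma 6, it is at most $rn^{\delta/2}=o(s)$ in absolute value, except with probability $2\exp(-cn^{\delta/2})$. Take a union bound over $i$ and $j$. Since $g'(x)S_I=o(s\log n)$, induction on $j$ shows that the stopping never occurs within the window. This proves (9).

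*Step 2: the barrier is not crossed.* Suppose that $|m_n|\le z_n$ and (9) holds. Suppose also that there is a first time $T\in(n,2n]$ with $|m_T|>z_{2n}$. We treat $m_T>z_{2n}$; the other side is the same.

Let $i-1$ be the last time before $T$ with $m_{i-1}\le z_n$. Steps are $O(r)$, so $m_i\le z_n+Cr$. Cut $[i,T)$ at the window boundaries. Every piece starts in the barrier.

By (9), a complete window with $S_I\ge1$ moves the iterate to the left. Any other piece moves it by at most $s\log n$. Those other pieces are the first, the last, and the windows with $L_I\ge M$. By Lemma 6,
$$m_T-z_n\le Cr+s\log n\,\big(2+Cn^{1-4\rho+4\delta}\log n\big)=O\big(n^{1-5\rho+5\delta}\log^2n\big).$$
The power of $n$ is negative, which contradicts $z_{2n}-z_n\ge c/\log^2n$.

Thus $|m_t|\le z_{2n}$ throughout $[n,2n]$, and the argument repeats in the next block. The exceptional probabilities are summable. Lemma 3(3), with $D=[-1,1]$ and $D'=[-\frac12,\frac12]$, completes the proof. ∎

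We can now state the main result.

**Theorem 1.** $\rho^*(\mathcal U_p)=1/3$ for every $p\ge1$, and $\rho^*(\mathcal G_1)=1/5$. Moreover, there are fixed densities $g_1\in\mathcal U_p$ and $g_2\in\mathcal G_1$ with the following properties.

1. Every kernel recursion that attains some $\rho>1/3$ on $\mathcal R_p$ fails to converge in probability to the mode of $g_1$.
2. Every kernel recursion that attains some $\rho>1/5$ on $\mathcal R_1$ fails to converge in probability to the mode of $g_2$.

*Proof.* Propositions 1 and 2 attain every smaller exponent. A recursion that attains $\rho$ also attains all smaller values, so the restrictions $\rho<1/2$ and $\rho<1/4$ above lose nothing. Statements 1 and 2 follow from Propositions 3 and 4, applied to the densities in Section V. They give the matching bounds on $\rho^*$, since $\mathcal R_p\subset\mathcal U_p\subset\mathcal G_p$. ∎

## V. Examples

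**A shoulder.** Let $h$ be smooth and nondecreasing, constant on $[2,3]$, and equal to the identity outside $[1,4]$. Take
$$g_1(x)\propto\exp\Big(-\sqrt{1+h(|x|^2)}\Big).$$
This density lies in $\mathcal U_p\cap\mathcal E$, has mode $0$, and is constant on an annulus. Proposition 3 applies to any ball in that annulus.

**Two bumps on a pedestal.** Let $B(x)=e^{-1/(1-x^2)}$ on $(-1,1)$ and $B=0$ elsewhere. Let $P\in\mathcal E$ be positive, even, nonincreasing on $[0,\infty)$ and constant on $[-4,4]$. Take
$$g_2(x)\propto P(x)+B(x)+2B(x-3).$$
Its mode is $3$ and is nondegenerate. By Proposition 4, every recursion that attains more than $1/5$ on $\mathcal R_1$ stays on the lower bump with positive probability. Algorithm 2 reaches the higher one almost surely.

The lower bounds do not use how the first finitely many iterates are computed from the samples seen so far. Starting from the average of an initial batch, as in the experiments of [1], therefore avoids neither trap.

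## VI. Conclusions and Future Work

We determined how far changes of kernel, step size and regularization can improve the recursions of [1] and [5]. Every exponent below $1/2$ is attainable when the mode is the only stationary point and the density decreases along rays. Allowing flat shoulders lowers the best exponent to $1/3$. Allowing secondary peaks as well lowers it to $1/5$ on the line.

The lower bounds concern recursions of the form (1). They do not cover methods with further state, such as momentum or a running Hessian estimate. Algorithm 2 establishes an asymptotic rate and is not tuned for practical sample sizes. The exponent of $\mathcal G_p$ for $p\ge2$, the exponents under finite smoothness, and the behaviour exactly at $1/3$ and $1/5$ remain open.
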